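# THE NULL DISTRIBUTION OF THE SAMPLE CORRELATION COEFFICIENT WITHOUT MOMENT ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

Let $\hat\rho_n$ be the Pearson correlation coefficient of $n$ independent copies of a pair $(X,Y)$ of independent nondegenerate random variables, and let $H_X(x)=\mathbb E\min(X^2,x^2)$. We show that if $X$ and $Y$ have the same law, whatever it is, then $\sqrt n\,\hat\rho_n$ is asymptotically $N(0,\sigma_n^2)$, for some $\sigma_n\in[0,1]$, along a set of sample sizes of logarithmic density one. For such pairs the following statements are equivalent:

**(1)** $\sqrt n\,\hat\rho_n$ has a nondegenerate limit in distribution,

**(2)** for some $\beta\ge0$, $H_X(x^\lambda)/H_X(x)\to\lambda^\beta$ as $x\to\infty$ for all $\lambda>0$.

The limit is then $N\big(0,\Gamma(1+\beta)^2/\Gamma(1+2\beta)\big)$. For different laws that both have infinite variance, we prove the same density-one theorem and a corresponding convergence criterion. Finally, with no restriction on the two laws, we determine when $\sqrt n\,\hat\rho_n$ is asymptotically standard normal. This happens in exactly three situations, one of which pairs a Cauchy variable with certain nonnormal variables.

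## 1. Introduction and the main results

Let $\{X,X_{k,i};\ k,i\ge1\}$ be i.i.d. nondegenerate random variables. Let $\hat\rho^{(n)}_{i,j}$ be the Pearson correlation between columns $i$ and $j$ of $(X_{k,i})_{k\le n,\,i\le p}$, and put $L_{n,p}=\max_{i<j\le p}|\hat\rho^{(n)}_{i,j}|$. To calibrate a test of independence, Jiang [10] proved under a moment condition that, for $p_n$ asymptotically proportional to $n$,

$$\mathbb P\big(nL_{n,p_n}^2-\alpha_{p_n}\le t\big)\to\Lambda(t)=\exp\{-e^{-t/2}/\sqrt{8\pi}\},\qquad \alpha_p=4\log p-\log\log p. \tag{1.1}$$

The moment condition was weakened by Zhou [19] and Liu, Lin, and Shao [13]. For $p_n\asymp n$, Li, Liu, and Rosalsky [11] found the exact condition for (1.1) among laws with $2+\delta$ moments, and Li, Qi, and Rosalsky [12] showed that it remains exact among laws with finite variance. Much larger dimensions were treated by Shao and Zhou [18].

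These results describe how far into the tail the normal approximation to a sample correlation can be trusted. They leave aside a more basic question: for which populations is that approximation correct at all, and what takes its place otherwise? For Student's statistic, Giné, Götze, and Mason [8] characterized asymptotic standard normality, and Chistyakov and Götze [3] found all limit laws, confirming a conjecture of Logan, Mallows, Rice, and Shepp [14]. For correlations of data with infinite variance, limit theorems under domain-of-attraction hypotheses were obtained by Davis and Resnick [5, 6]; see also Maller [15] on products and regression. Here we make no such hypothesis.

Throughout, $X$ and $Y$ are independent and nondegenerate, $(X_k,Y_k)$ are independent copies of $(X,Y)$, and

$$T_n=\sqrt n\,\hat\rho_n=\sqrt n\,\frac{\sum_{k=1}^n(X_k-\bar X)(Y_k-\bar Y)}{\sqrt{\sum_{k=1}^n(X_k-\bar X)^2}\sqrt{\sum_{k=1}^n(Y_k-\bar Y)^2}},$$

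with $0/0=0$. We write $Z$ for a standard normal variable, $d_L$ for the Lévy distance, and $N(0,0)$ for the point mass at $0$. A set $\mathcal N\subset\mathbb N$ has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

**THEOREM 1.1.** *Suppose that $\mathbb EX^2$ and $\mathbb EY^2$ are both finite or both infinite, as is the case whenever $X$ and $Y$ have the same law. There are a set $\mathcal N$ of logarithmic density one and numbers $\sigma_n\in[0,1]$ such that*

$$d_L\big(\mathcal L(T_n),N(0,\sigma_n^2)\big)\to0\quad\text{as }n\to\infty\text{ in }\mathcal N.$$

*In particular, $\limsup_{n\in\mathcal N}\mathbb P(|T_n|>t)\le\mathbb P(|Z|>t)$ for every $t>0$.*

Thus, for identically distributed columns, the usual test is asymptotically valid at almost all sample sizes however heavy or irregular the tails are. Remark 3.1 shows that neither the exceptional set nor the hypothesis on the variances can be dropped.

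For a random variable $\xi$ put $H_\xi(x)=\mathbb E\min(\xi^2,x^2)$. Recall that $\xi$ is in the domain of attraction of the normal law, written $\xi\in\mathrm{DAN}$, exactly when $H_\xi$ is slowly varying. For large real $x$, define $A=A(x)>0$, $B=B(x)>0$, $D=D(x)$ and $v(x)$ by

$$xH_X(A)=A^2,\qquad xH_Y(B)=B^2,\qquad D=\frac{AB}{\sqrt x},\qquad v(x)=\frac{H_{XY}(D)}{H_X(A)H_Y(B)}.$$

**THEOREM 1.2.** *Let $\mathbb EX^2=\mathbb EY^2=\infty$. Then $T_n$ has a nondegenerate limit in distribution if and only if $X,Y\in\mathrm{DAN}$ and $v(n)\to\sigma^2$ for some $\sigma>0$. In that case $\sigma\le1$ and the limit is $N(0,\sigma^2)$.*

Sufficiency here is essentially a consequence of Maller's theorem [15] and the central limit theorem. The new part is necessity, including the absence of nonnormal limits. For equal marginals the condition on $v$ can be solved. Put

$$c_\beta=\Gamma(1+\beta)^2/\Gamma(1+2\beta),\qquad\beta\ge0.$$

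The map $\beta\mapsto c_\beta$ is a decreasing bijection of $[0,\infty)$ onto $(0,1]$.

**THEOREM 1.3.** *Let $X$ and $Y$ have the same law. Then $T_n$ has a nondegenerate limit in distribution if and only if, for some $\beta\ge0$,*

$$\lim_{x\to\infty}H_X(x^\lambda)/H_X(x)=\lambda^\beta\quad\text{for all }\lambda>0. \tag{1.2}$$

*The limit is then $N(0,c_\beta)$.*

Condition (1.2) holds if $\mathbb P(|X|>x)\sim x^{-2}(\log x)^{\beta-1}$. For example, two Student samples with two degrees of freedom give $N(0,1/2)$, although their law is in DAN.

We now allow arbitrary marginals. Let $\tau(y)=\max(-1,\min(y,1))$, and call $X$ *balanced* if

$$\mathbb E\big[\tau(X/x)^3\big]=o\big(\mathbb E\big[\tau(X/x)^2\big]\big)\quad\text{as }x\to\infty.$$

**THEOREM 1.4.** *$T_n\Rightarrow N(0,1)$ if and only if at least one of the following holds.*

(a) *$X,Y\in\mathrm{DAN}$ and $H_{XY}(x)\sim H_X(x)H_Y(x)$ as $x\to\infty$.*

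(b) *$X$ or $Y$ is normal.*

(c) *One of the variables, say $Y$, has finite variance and $(Y-\mathbb EY)^2/\operatorname{Var}Y$ has the $\chi^2_1$ law, while the other is balanced.*

To see that (c) is a separate case, let $X$ be standard Cauchy. Let $Y$ have density $(1+g)\varphi$, where $\varphi$ is the standard normal density and $g\ne0$ is continuous and odd, with $|g|\le1$ and $\int yg(y)\varphi(y)\,dy=0$.

Returning to (1.1), we obtain the condition that replaces finite variance when the dimension grows slowly.

**COROLLARY 1.5.** *For the i.i.d. array above, $H_X(x^2)\sim H_X(x)$ if and only if there is a sequence $q_n\to\infty$ such that (1.1) holds whenever $p_n\to\infty$ and $p_n\le q_n$.*

We consider only the normalization $\sqrt n$, and we do not classify the nonnormal limits that occur when exactly one variance is infinite. Section 2 contains eight lemmas, and the main results are proved in Section 3.

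## 2. Preliminary lemmas

We have

$$\tfrac34x^2\mathbb P(|\xi|>x)\le H_\xi(x)-H_\xi(x/2),\qquad H_\xi(2x)-H_\xi(x)\le3x^2\mathbb P(|\xi|>x). \tag{2.1}$$

Hence $\xi\in\mathrm{DAN}$ if and only if $x^2\mathbb P(|\xi|>x)=o(H_\xi(x))$. In that case $H_\xi(x)\sim\ell_\xi(x):=\mathbb E[\xi^2;|\xi|\le x]$.

The functions $A$ and $B$ are continuous and increase to infinity, and $x\mathbb P(|X|>A(x))\le1$. Put

$$R_X(x)=H_X(A)=A^2/x,\qquad R_Y(x)=H_Y(B)=B^2/x,\qquad R=R_XR_Y=D^2/x.$$

These functions are nondecreasing. Since $v(x)=x\,\mathbb E\min(X^2Y^2/D^2,1)$,

$$v(x)\le x\mathbb P(|X|>A)+x\mathbb P(|Y|>B)+xR/D^2\le3. \tag{2.2}$$

Let $a,b,\theta\in\mathbb R^n$ be the vectors $(X_k-\bar X)$, $(Y_k-\bar Y)$ and $(X_k)$, each divided by its Euclidean norm. Let $\pi$ be an independent uniform permutation of $\{1,\dots,n\}$, and let $\mu_n$ be the conditional law of $\sqrt n\sum a_kb_{\pi(k)}$ given the data. By exchangeability, $\mathbb E\mu_n=\mathcal L(T_n)$.

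**LEMMA 2.1.** (i) *For $c,d\in\mathbb R^n$, the variable $S=\sqrt n\sum c_kd_{\pi(k)}$ satisfies $\mathbb E|S|\le\|c\|_1\|d\|_1/\sqrt n$. If $\sum d_k=0$, then $\mathbb ES=0$ and $\mathbb ES^2\le\frac n{n-1}\|c\|_2^2\|d\|_2^2$. Consequently, for every $J\subset\{1,\dots,n\}$,*

$$\int|y|\,d\mu_n\le|J|\frac{\|b\|_1}{\sqrt n}+\sqrt2\,\|a-\theta\|_2+\Big(2\sum_{k\notin J}\theta_k^2\Big)^{1/2}. \tag{2.3}$$

(ii) *If $\mathbb EX^2=\infty$, then $\|a-\theta\|_2\to0$ and $\|a\|_1/\sqrt n\to0$, almost surely and in $L^2$.*

(iii) *If $X\notin\mathrm{DAN}$ and $J_n=\{k\le n:|X_k|>A(n)\}$, then for every integer $M\ge1$,*

$$\limsup_{n\to\infty}\mathbb P\Big(|J_n|=M,\ \sum_{k\notin J_n}X_k^2\le4A(n)^2\Big)>0.$$

PROOF. (i) The first bound is the triangle inequality. The second follows from $\operatorname{Var}S=\frac n{n-1}\sum(c_k-\bar c)^2\sum(d_k-\bar d)^2$. For (2.3), apply the first bound to the coordinates of $a$ in $J$ and the second to the others.

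(ii) For each $K$, the Cauchy–Schwarz inequality gives

$$\|\theta\|_1/\sqrt n\le K\Big(n^{-1}\sum X_k^2\Big)^{-1/2}+\big(n^{-1}\#\{k\le n:|X_k|>K\}\big)^{1/2}.$$

By the strong law, $\|\theta\|_1/\sqrt n\to0$ a.s. This quantity bounds the norm of the projection of $\theta$ on the constant vectors, so $\|a-\theta\|_2\to0$, and then $\|a\|_1/\sqrt n\to0$. Both sequences are bounded.

(iii) There are $\delta>0$ and $y_i\to\infty$ with $y_i^2\mathbb P(|X|>y_i)\ge\delta H_X(y_i)$. For $n=\lfloor y_i^2/H_X(y_i)\rfloor$ we have $A(n)\le y_i$, so $\delta/2\le\mathbb E|J_n|\le1$. Along these $n$, the binomial probability $\mathbb P(|J_n|=M)$ is eventually bounded away from zero. Given $J_n$, the mean of $\sum_{k\notin J_n}X_k^2$ is at most $2A(n)^2$. Markov's inequality finishes the proof. □

The next two lemmas treat the sample sizes near which the truncated moments grow very slowly or very fast.

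**LEMMA 2.2.** *Let $\mathbb EX^2=\mathbb EY^2=\infty$. Suppose that $n\to\infty$ along a sequence on which, for every $\lambda>0$,*

$$\frac{H_X(\lambda A)}{R_X}\to1,\qquad\frac{H_Y(\lambda B)}{R_Y}\to1,\qquad\frac{H_{XY}(\lambda D)}{R}\to\sigma^2, \tag{2.4}$$

*where $A,B,D,R_X,R_Y,R$ are evaluated at $n$. Then $\sigma^2\le1$ and $T_n\Rightarrow N(0,\sigma^2)$ along that sequence. If $X$ and $Y$ have the same law, then for fixed $p$ the variables $\sqrt n\hat\rho^{(n)}_{i,j}$, $i<j\le p$, converge jointly to independent $N(0,\sigma^2)$ variables.*

PROOF. By (2.1), each of $n\mathbb P(|X|>\lambda A)$, $n\mathbb P(|Y|>\lambda B)$ and $n\mathbb P(|XY|>\lambda D)$ tends to $0$. We may therefore compute $T_n$ from copies of $X'=XI\{|X|\le A\}$ and $Y'=YI\{|Y|\le B\}$.

We have $n\mathbb EX'^2/A^2\to1$ and $n\mathbb EX'^4/A^4\le\lambda^2+n\mathbb P(|X|>\lambda A)$ for every $\lambda$. Thus $\sum X_k'^2/A^2\to1$ in probability. Also $\mathbb E|X'|\le K+(R_X\mathbb P(|X|>K))^{1/2}$ for every $K$, and $R_X\to\infty$, so

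$$(\mathbb E|X'|)^2=o(R_X). \tag{2.5}$$

Hence $\sum(X'_k-\bar X')^2/A^2\to1$ in probability. The same facts hold for $Y$.

Put $\zeta=X'Y'/D$. The variable $n\bar X'\bar Y'/D$ has mean $n\mathbb E\zeta$, and its variance is at most $(\mathbb EX')^2/R_X+(\mathbb EY')^2/R_Y+1/n\to0$. Therefore

$$T_n=(1+o_{\mathbb P}(1))\Big(\sum_{k=1}^n(\zeta_k-\mathbb E\zeta)+o_{\mathbb P}(1)\Big).$$

Now $n\mathbb E\zeta^2\le1$ and $n\mathbb P(|\zeta|>\lambda)\to0$ for every $\lambda$. With $\zeta^*=\zeta I\{|\zeta|\le1\}$, the Cauchy–Schwarz inequality gives $n\mathbb E|\zeta-\zeta^*|\to0$. By (2.4), $n\mathbb E\zeta^{*2}\to\sigma^2$, so $\sigma^2\le1$. By (2.5), $n(\mathbb E|\zeta|)^2\to0$. Lindeberg's theorem applied to the $\zeta_k^*$ proves the first assertion.

For the array, the variables $\zeta_{i,j}$ attached to disjoint pairs of columns are independent, while $n\mathbb E|\zeta_{1,2}\zeta_{1,3}|\le(\mathbb E|X'|)^2/R_X\to0$. The multivariate Lindeberg theorem applies. □

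**LEMMA 2.3.** *Let $\mathbb EX^2=\mathbb EY^2=\infty$. For fixed $1<j<k$, as $n\to\infty$,*

$$\mathbb E|T_n|\le\bigg(\frac8j+4\sqrt{\frac{R(n/k)}{R(n/j)}}\bigg)^{1/2}+o(1).$$

PROOF. Let $J=\{i\le n:|X_i|>A(n/k)\}$. Then $J$ is independent of $b$, $\mathbb E|J|\le k$, and $\mathbb E\sum_{i\notin J}X_i^2\le nR_X(n/k)$.

The sum $\sum_i\min(X_i^2,A(n/j)^2)$ has mean $m=nR_X(n/j)=jA(n/j)^2$ and variance at most $m^2/j$. So $\mathbb P(\sum X_i^2<m/2)\le4/j$, and

$$\mathbb E\sum_{i\notin J}\theta_i^2\le\frac4j+2\,\frac{R_X(n/k)}{R_X(n/j)}.$$

Take expectations in (2.3) and use Lemma 2.1(ii). The same bound holds with $R_Y$ in place of $R_X$, and the smaller of the two ratios is at most their geometric mean. □

Let $\mathcal P$ be the weakly compact set of laws with mean $0$ and second moment at most $2$. Let $\mathcal I$ be the closed subset of infinitely divisible laws with variance at most $1$. The coupling in the next proof is due to Hájek [9].

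**LEMMA 2.4.** *Let $\mathbb EX^2=\mathbb EY^2=\infty$. Every subsequence has a further subsequence along which $\mu_n$ converges in distribution to a random element $\mu$ of $\mathcal I$, and $\mathcal L(T_n)\to\mathbb E\mu$.*

PROOF. Since $\mu_n\in\mathcal P$, it suffices to show that almost surely all limit points of $(\mu_n)$ are infinitely divisible. By Lemma 2.1(ii), we may treat $a,b$ as deterministic centered vectors of norm at most $1$ with $\|a\|_1+\|b\|_1=o(\sqrt n)$.

Choose $\epsilon_n\to0$ with $1+\|a\|_1+\|b\|_1=o(\epsilon_n^2\sqrt n)$. Form $c$ from $a$ by replacing the coordinates of modulus above $\epsilon_n$ by $0$ and then centering. Form $d$ from $b$ in the same way. Both vectors have Euclidean norm at most $1$ and supremum norm at most $2\epsilon_n$, and $\|a-c\|_1,\|b-d\|_1\le2/\epsilon_n$. By Lemma 2.1(i), replacing $(a,b)$ by $(c,d)$ changes the statistic by $o(1)$ in $L^1$.

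We may assume $d_1\le\dots\le d_n$. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1)$, and let $\pi(k)$ be the rank of $U_k$. Put $I_k=\lceil nU_k\rceil$, $\Delta_k=d_{\pi(k)}-d_{I_k}$ and $e_j=d_j|d_j|$. Note that $(d_i-d_j)^2\le2|e_i-e_j|$.

The sets $\{k:\pi(k)\le j\}$ and $\{k:I_k\le j\}$ are nested. The first has size $j$ and the second has a binomial $(n,j/n)$ size. Hence

$$\sum_k\mathbb E\Delta_k^2\le2\sum_{j<n}(e_{j+1}-e_j)\sqrt{\min(j,n-j)}\le4\int_0^{\|d\|_\infty^2}\sqrt{\#\{j:d_j^2>u\}}\,du\le4\|d\|_\infty.$$

Since the $\Delta_k$ are exchangeable and $\sum c_k=0$,

$$n\,\mathbb E\Big(\sum c_k\Delta_k\Big)^2=n\|c\|_2^2\big(\mathbb E\Delta_1^2-\mathbb E\Delta_1\Delta_2\big)\le8\|d\|_\infty\to0.$$

Finally, the variables $\sqrt n\,c_kd_{I_k}$ are independent and centered, with variances at most $4\epsilon_n^2$. By Khintchine's theorem, every limit law of their sum is infinitely divisible. □

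**LEMMA 2.5.** *If $\mathbb EX^2=\mathbb EY^2=\infty$ and $T_n\Rightarrow N(0,\sigma^2)$ with $\sigma>0$, then $X,Y\in\mathrm{DAN}$.*

PROOF. Let $\mu$ be as in Lemma 2.4, with random variance $w$ and Lévy measure $\Pi$. Its fourth moment is $3w^2+\int y^4d\Pi$. Since $\mathbb E\mu=N(0,\sigma^2)$,

$$\mathbb Ew=\sigma^2,\qquad3\mathbb Ew^2+\mathbb E\int y^4d\Pi=3\sigma^4.$$

This forces $w=\sigma^2$ and $\Pi=0$ a.s. Thus $\mu_n\to N(0,\sigma^2)$ in probability. The first absolute moment is continuous on $\mathcal P$, so $\int|y|\,d\mu_n\to\sigma\sqrt{2/\pi}>\sigma/\sqrt2$ in probability.

As $\mathbb E|J_n|\le1$, (2.3) now gives $\mathbb P(\sum_{k\notin J_n}\theta_k^2\le\sigma^2/4)\to0$. On the event in Lemma 2.1(iii), this sum is at most $4/M$. Taking $M\ge16/\sigma^2$ shows that $X\in\mathrm{DAN}$. The argument for $Y$ is the same. □

Let $\xi_y$ and $\eta_{y'}$ be independent, with distribution functions $\ell_X(\cdot)/\ell_X(y)$ on $[0,y]$ and $\ell_Y(\cdot)/\ell_Y(y')$ on $[0,y']$. Part (i) of the next lemma is Maller's theorem [15].

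**LEMMA 2.6.** *Let $X,Y\in\mathrm{DAN}$ have infinite variances.*

(i) *$H_{XY}$ is slowly varying.*

(ii) *$v(x)-v(\lfloor x\rfloor)\to0$ and $v(x)=\mathbb P(\xi_A\eta_B\le D)+o(1)$ as $x\to\infty$.*

(iii) *$v(n)\to1$ if and only if $H_{XY}\sim H_XH_Y$.*

PROOF. (i) We have $H_{XY}(x)=\mathbb E[Y^2H_X(x/|Y|);Y\neq0]$. So for each $\epsilon>0$ there is a $K$ with

$$H_{XY}(2x)-H_{XY}(x)\le\epsilon H_{XY}(x)+4x^2\mathbb P(|Y|>x/K).$$

The last term is $o(H_Y(x))$, and $H_{XY}\ge\mathbb P(|X|\ge1)H_Y$.

(ii) The functions $A$ and $B$ are regularly varying, being inverses of regularly varying functions of index $2$. With (i) and (2.2), this gives the first claim.

Let $(y_1,y_2,y)$ be either $(x,x,x)$ or $(A,B,D)$. The event $\{|X|>y_1\}\cup\{|Y|>y_2\}$ contributes at most $y^2(\mathbb P(|X|>y_1)+\mathbb P(|Y|>y_2))$ to $\ell_{XY}(y)$. In both cases this is $o(H_X(y_1)H_Y(y_2))$. Hence

$$\frac{H_{XY}(y)}{H_X(y_1)H_Y(y_2)}=\mathbb P(\xi_{y_1}\eta_{y_2}\le y)+o(1). \tag{2.6}$$

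(iii) Put $u=H_Y(y_2)^{3/2}$. Slow variation gives $H_Y(u)=o(H_Y(y_2))$, so $\mathbb P(\eta_{y_2}>u)\to1$. If (2.6) tends to $1$, then $\mathbb P(\xi_{y_1}>y/u)\to0$. Since $y/u\le y_1$ eventually, this yields

$$H_X(y/u)\sim H_X(y_1). \tag{2.7}$$

Suppose $H_{XY}\sim H_XH_Y$. Since $D/H_Y(D)^{3/2}\le A\le D$, (2.7) for the triple $(D,D,D)$ gives $H_X(A)\sim H_X(D)$.

Suppose instead that $v\to1$. Then (2.7) reads $H_X(A/R_Y)\sim H_X(A)$. Choose $x'\ge x$ with $A(x')=D(x)$. Then $A(x')/R_Y(x')\le A(x)\le A(x')$, and again $H_X(A)\sim H_X(D)$.

By symmetry, either hypothesis also gives $H_Y(B)\sim H_Y(D)$, and so $v\sim H_{XY}(D)/(H_X(D)H_Y(D))$. Since $D$ takes all large values, each hypothesis implies the other. □

The next lemma is a nonlinear Mercerian theorem. Passing to a limit equation is familiar from the linear theory [1, Chapter 5]. Here we solve that equation by a maximum principle. For nondecreasing right-continuous functions vanishing on $(-\infty,0)$, write $V*W(s)=\int V(s-u)\,dW(u)$. This product is commutative and monotone in each factor.

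**LEMMA 2.7.** *Let $U\not\equiv0$ be such a function. Let $S_t,S_t'$ be independent with distribution function $U(\cdot)/U(t)$ on $[0,t]$, let $t\le t'=t'(t)\sim t$, and let $\beta\ge0$. Then $\mathbb P(S_t+S_t'\le t')\to c_\beta$ as $t\to\infty$ if and only if $U$ is regularly varying with index $\beta$.*

PROOF. If $U$ is regularly varying with index $\beta$, then $S_t/t$ converges to the law with distribution function $s^\beta$ on $[0,1]$, which is the point mass at $0$ if $\beta=0$. The beta integral gives the limit $c_\beta$.

Conversely, write $c=c_\beta$. For large $t$ we have $c/2\le2U(2t/3)/U(t)$. By Helly's theorem, every sequence $t_j\to\infty$ has a subsequence along which $U(t_j\cdot)/U(t_j)$ converges vaguely to a function $W$ that is positive and finite on $(0,\infty)$. Moreover,

$$U*U(t)\le U(t)^2\,\mathbb P(S_t+S_t'\le t')\le U*U(t').$$

Passing to the limit at continuity points and using right-continuity, we get

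$$W*W(s)=cW(s)^2,\qquad s\ge0. \tag{2.8}$$

It suffices to show that every solution of (2.8) that is positive on $(0,\infty)$ is a multiple of $s^\beta$. If $c=1$, this follows from $W(s)^2-W*W(s)\ge(W(s)-W(s/2))^2$.

Let $c<1$. Then (2.8) gives $W(0)=0$. It also shows that $dW$ and $d(W*W)$ have the same support, which is therefore closed under addition. This support contains arbitrarily small positive numbers, so it is $[0,\infty)$. Finally, $W*W(s)\le2W(s/2)W(s)$ gives $W(s)\le(2/c)W(s/2)$.

Fix a positive $\lambda\ne1$. Let $M=\sup_{s>0}W(\lambda s)/W(s)\in(0,\infty)$, and choose $s_j$ along which the ratio tends to $M$. Along a subsequence, $W_j=W(s_j\cdot)/W(s_j)$ converges vaguely to another positive solution $\widetilde W$. The functions $P_j=MW_j$ and $Q_j=W_j(\lambda\cdot)$ both solve (2.8), and $P_j\ge Q_j$. Hence

$$0\le\int_{[0,1]}(P_j-Q_j)(1-u)\,dP_j(u)\le(P_j*P_j-Q_j*Q_j)(1)=c\big(P_j(1)^2-Q_j(1)^2\big)\to0.$$

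Suppose that $M\widetilde W(s)>\widetilde W(\lambda s)$ at a point $s\in(0,1)$ where both sides are continuous. By monotonicity, $P_j-Q_j$ is then bounded below by a positive constant on a fixed neighborhood of $s$, for all large $j$. Since $d\widetilde W$ has full support, this contradicts the display. So $\widetilde W(\lambda s)=M\widetilde W(s)$ on $(0,1)$.

Write $M=\lambda^\rho$. The infimum $m_-$ and supremum $m_+$ of $\widetilde W(s)/s^\rho$ on $(0,1)$ are positive and finite, and $\rho>0$ because $\widetilde W(0)=0$. Monotonicity of $*$ gives

$$m_-^2c_\rho s^{2\rho}\le c\widetilde W(s)^2\le m_+^2c_\rho s^{2\rho},\qquad0<s<1.$$

Divide by $s^{2\rho}$, and take the infimum in the first inequality and the supremum in the second. This yields $c_\rho=c$, so $\rho=\beta$.

We have shown that $W(\lambda s)\le\lambda^\beta W(s)$ for all $\lambda,s>0$. Applying this with $1/\lambda$ as well gives equality. □

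The last lemma uses the Laplace representation of self-normalized moments, as in Fuchs, Joffe, and Teugels [7].

**LEMMA 2.8.** (i) *If $n\mathbb E\theta_1^m\to0$ for some odd $m\ge3$, then $X$ is balanced.*

(ii) *If $X$ is balanced, then $n^r\mathbb E[\theta_1^{m_1}\cdots\theta_r^{m_r}]\to0$ for all integers $m_1,\dots,m_r\ge2$ with $m_1$ odd.*

PROOF. Put $Q(x)=H_X(x)/x^2=\mathbb E[\tau(X/x)^2]$. Let $\mathcal G$ be the class of odd continuous real functions on $[-\infty,\infty]$ that are $O(|y|^3)$ at $0$. Call $g\in\mathcal G$ *null* if $\mathbb Eg(X/x)=o(Q(x))$. For odd $m\ge3$ put

$$g_m(y)=\operatorname{sgn}(y)\int_0^{y^2}u^{m/2-1}e^{-u}du.$$

*Step 1. If one of the functions $\tau^3$, $g_m$ is null, then every $g\in\mathcal G$ is null.*

Call the given function $g_0$. The measures $\nu_x=\mathbb P(X/x\in\cdot)/Q(x)$ satisfy $\int\tau^2d\nu_x=1$. So every sequence $x\to\infty$ has a subsequence with a vague limit $\nu$ on $[-\infty,\infty]\setminus\{0\}$, along which $\int g\,d\nu_x\to\int g\,d\nu$ for all $g\in\mathcal G$. It suffices to show that $\nu$ is symmetric.

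Let $\nu_\pm$ be the two halves of $\nu$, viewed as measures on $(0,\infty]$. Since $Q(x/\lambda)\le\max(1,\lambda^2)Q(x)$, we have $\int g_0(\lambda y)\,d\nu_+=\int g_0(\lambda y)\,d\nu_-$ for all $\lambda>0$.

For $g_0=\tau^3$, this says that the two integrals $\int_0^u\nu_\pm((w^{1/3},\infty])\,dw$ agree for all $u$, so $\nu_+=\nu_-$. For $g_0=g_m$, differentiation in $\lambda$ shows that the two integrals $\int_{(0,\infty)}y^me^{-\lambda^2y^2}d\nu_\pm$ agree. By uniqueness of Laplace transforms, $\nu_+=\nu_-$ on $(0,\infty)$. The original identity then gives equality at $\infty$.

*Step 2. An integral formula.* Put $\psi(s)=\mathbb E(1-e^{-sX^2})\asymp Q(s^{-1/2})$ and $\gamma_m(s)=\mathbb E[(\sqrt sX)^me^{-sX^2}]$. With $M=\sum m_i$, the gamma integral for $(\sum X_k^2)^{-M/2}$ gives

$$\mathbb E\prod_{i=1}^r\theta_i^{m_i}=\frac1{\Gamma(M/2)}\int_0^\infty\prod_{i=1}^r\gamma_{m_i}(s)\,(1-\psi(s))^{n-r}\,\frac{ds}s. \tag{2.9}$$

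For odd $m\ge3$, let $G(s)=\mathbb Eg_m(\sqrt sX)=\int_0^s\gamma_m(u)\,du/u$. Put $F_n(w)=nG(\psi^{-1}(w/n))$ for $0\le w<n\mathbb P(X\ne0)$. Then $|F_n(w)|\le Cw$. For a fixed positive integer $\lambda$, integration by parts in (2.9) shows that, at sample size $\lambda n$,

$$\Gamma(m/2)\,\lambda n\,\mathbb E\theta_1^m=\lambda^2\int F_n(w)(1-w/n)^{\lambda n-2}dw+o(1). \tag{2.10}$$

For $n\ge4$ the integrand is dominated by $Cwe^{-w/2}$.

*Step 3. Proof of* (i). For $0\le z\le z'$ and $K\ge1$,

$$\int_z^{z'}u^{m/2-1}e^{-u}du\le K^{m/2-1}(e^{-z}-e^{-z'})+2\epsilon_K(1-e^{-z'}),\qquad\epsilon_K=\int_K^\infty u^{m/2-1}e^{-u}du.$$

Hence $|F_n(w')-F_n(w)|\le K^{m/2-1}(w'-w)+2\epsilon_Kw'$ for $w\le w'$. So the $F_n$ are equicontinuous on bounded sets. By (2.10), any locally uniform limit $F$ of a subsequence satisfies $\int_0^\infty F(w)e^{-\lambda w}dw=0$ for all positive integers $\lambda$, and therefore vanishes. Thus $F_n\to0$ locally uniformly, which gives $G(s)=o(\psi(s))$ as $s\to0$. So $g_m$ is null, and by Step 1 so is $\tau^3$.

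*Step 4. Proof of* (ii). By Step 1 every $g\in\mathcal G$ is null. For $r=1$ we get $F_n\to0$, and (2.10) applies.

Let $r\ge2$ and $\epsilon>0$. There is an $s_0>0$ with $|\gamma_{m_1}|\le\epsilon\psi$ on $(0,s_0]$. Also $|\gamma_{m_i}|\le C\psi$, and the finite measure $\omega(ds)=|\gamma_{m_2}(s)|\,ds/s$ satisfies $\omega((0,s])\le C\psi(s)$. The range $s>s_0$ contributes an exponentially small amount to (2.9). For $n\ge2r$, the rest, multiplied by $n^r$, is at most

$$C\epsilon\int(n\psi)^{r-1}e^{-n\psi/2}\,n\,d\omega\le C'\epsilon\sum_{j\ge0}(j+1)^re^{-j/2}.$$

Since $\epsilon$ is arbitrary, (ii) follows. □

## 3. Proofs of the main results

If both variances are finite, then $T_n\Rightarrow N(0,1)$ by the central limit theorem. Condition (a) holds, and so does (1.2) with $\beta=0$. We leave this case aside.

PROOF OF THEOREM 1.1. Put $\delta_n=\min_{0\le\sigma\le1}d_L(\mathcal L(T_n),N(0,\sigma^2))$. By a diagonal argument, it suffices to prove that $\mathcal B=\{n:\delta_n>\epsilon\}$ has logarithmic density zero for each $\epsilon\in(0,1)$.

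Define $z=v+4\log R$. For $x<y$,

$$v(y)-v(x)=\frac{H_{XY}(D(y))-H_{XY}(D(x))}{R(y)}-v(x)\Big(1-\frac{R(x)}{R(y)}\Big).$$

By (2.2), it follows that

$$z(y)-z(x)\ge\log\frac{R(y)}{R(x)}+\frac{H_{XY}(D(y))-H_{XY}(D(x))}{R(y)}. \tag{3.1}$$

Both terms on the right are nonnegative, so $z$ is nondecreasing.

We claim that, for every sufficiently large integer $j$, all large $n\in\mathcal B$ satisfy

$$z(jn)-z(n/j)>1/j. \tag{3.2}$$

Otherwise there are $j_i\to\infty$ and $n_i\in\mathcal B$ such that $n_i/j_i\to\infty$, $z(j_in_i)-z(n_i/j_i)\to0$, and $v(n_i)$ converges. For $j^{-1/2}\le\lambda\le j^{1/2}$ we have $A(n/j)\le\lambda A(n)\le A(jn)$, and likewise for $B$ and $D$. So (3.1) implies (2.4) along $(n_i)$. Lemma 2.2 then gives $\delta_{n_i}\to0$, a contradiction.

Fix such a $j$ with $8/j<\epsilon^4/3$. Since $\delta_n\le(\mathbb E|T_n|)^{1/2}$, Lemma 2.3 and (2.2) show that, for each $k>j$, all large $n\in\mathcal B$ satisfy

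$$z(n/j)-z(n/k)\le M:=3+8\log(12/\epsilon^4). \tag{3.3}$$

The constant $M$ does not depend on $k$.

Let $x$ be large, and let $n^*$ be the largest element of $\mathcal B\cap[x,kx/j]$, if there is one. As $n^*/k\le x/j$, (3.3) shows that $z$ increases by at most $M$ on $[x/j,n^*/j]$.

Take a maximal subset of $\mathcal B\cap[x,n^*/j^2]$ whose successive elements have ratios at least $j^2$. The corresponding intervals $(n/j,jn)$ are disjoint and lie in $[x/j,n^*/j]$. By (3.2), there are at most $Mj$ of them. Hence $\mathcal B\cap[x,kx/j]$ is covered by at most $Mj+1$ intervals of the form $[n/j^2,nj^2]$, and

$$\sum_{n\in\mathcal B\cap[x,kx/j]}\frac1n\le(Mj+1)(4\log j+1).$$

The upper logarithmic density of $\mathcal B$ is at most this constant divided by $\log(k/j)$. Letting $k\to\infty$ shows that it is zero. The last assertion of the theorem follows by passing to subsequences on which $\sigma_n$ converges. □

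PROOF OF THEOREM 1.2. By Theorem 1.1, a nondegenerate limit must be $N(0,\sigma^2)$ with $0<\sigma\le1$. Lemma 2.5 then gives $X,Y\in\mathrm{DAN}$.

Whenever $X,Y\in\mathrm{DAN}$, Lemma 2.6(i) shows that (2.4) holds along every subsequence on which the bounded sequence $v(n)$ converges. So, by Lemma 2.2, $T_n\Rightarrow N(0,\sigma^2)$ if and only if $v(n)\to\sigma^2$. □

PROOF OF THEOREM 1.3. Condition (1.2) implies that $H_X$ is slowly varying. In view of Theorem 1.2, we may assume $X\in\mathrm{DAN}$, and we must show that $v(n)\to c_\beta$ is equivalent to (1.2).

Put $U(t)=\ell_X(e^t)$ for $t\ge0$, and let $t=\log A(x)$ and $t'=\log D(x)$. Since $D=A\sqrt{H_X(A)}$, we have $t\le t'\sim t$. The variable $\log^+\xi_A$ has the law of $S_t$, and $\mathbb P(\xi_A\le1)\to0$ because the variance is infinite. Lemma 2.6(ii) gives

$$v(\lfloor x\rfloor)=\mathbb P(S_t+S_t'\le t')+o(1).$$

Since $U(t)\sim H_X(e^t)$, Lemma 2.7 completes the proof. □

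PROOF OF THEOREM 1.4. If both variances are infinite, then (b) and (c) fail, and the result follows from Theorem 1.2 and Lemma 2.6(iii).

Let $\mathbb EY^2<\infty=\mathbb EX^2$. If $X\in\mathrm{DAN}$, then $H_{XY}/H_X\to\mathbb EY^2$ by dominated convergence, because $Y^2H_X(x/|Y|)/H_X(x)\le\max(Y^2,1)$. So (a) just says that $X\in\mathrm{DAN}$, and we may assume $\mathbb EY=0$ and $\mathbb EY^2=1$. By Lemma 2.1(ii) and the law of large numbers,

$$T_n=W_n+o_{\mathbb P}(1),\qquad W_n=\sum_{k=1}^n\theta_kY_k. \tag{3.4}$$

Related randomly weighted sums were studied by Breiman [2] and Mason and Zinn [16], who also recover information on the weights from convergence of moments.

Let $W_n^*=\sum\theta_k\varepsilon_kY_k$, where the $\varepsilon_k$ are independent fair signs. If $Y$ has all moments, then

$$\mathbb EW_n^m=\sum n(n-1)\cdots(n-r+1)\,\mathbb E[\theta_1^{m_1}\cdots\theta_r^{m_r}]\prod_{i=1}^r\mathbb EY^{m_i},$$

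the sum being over partitions of $\{1,\dots,m\}$ with block sizes $m_1,\dots,m_r\ge2$. Each term is bounded in $n$, since $\sum\theta_k^2\le1$. For $W_n^*$ only the terms with all $m_i$ even remain. By Lemma 2.8(ii),

$$\mathbb EW_n^m-\mathbb E(W_n^*)^m\to0\quad\text{for all }m,\text{ if }X\text{ is balanced.} \tag{3.5}$$

*Sufficiency.* Under (a), $\max_k|\theta_k|\to0$ in probability, as in the first part of the proof of Lemma 2.2. Lindeberg's theorem applies conditionally on $\theta$. Under (b), $W_n$ is standard normal given $\theta\neq0$. Under (c) the same is true of $W_n^*$, so (3.5) and the method of moments apply.

*Necessity.* Suppose that $W_n\Rightarrow Z$ and that (a) and (b) fail. Lemma 2.1(iii) with $M=1$ gives

$$\delta:=\limsup_n\mathbb P\big(\max_k|\theta_k|\ge1/3\big)>0. \tag{3.6}$$

Given $\theta$, a term of $W_n$ with largest $|\theta_k|$ is independent of the sum of the others. That sum lies in $[-2,2]$ with probability at least $3/4$. Hence

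$$\tfrac34\,\delta\,\mathbb P(|Y|>y)\le\mathbb P(|Z|\ge y/3-2).$$

So $Y$ has all moments. The moments of $W_n$ are then bounded, and they converge to those of $Z$.

As $Y$ is not normal, it has a first nonzero cumulant $\kappa_m$ of order $m\ge3$. Computing the cumulants of $W_n$ given $\theta$, we find

$$\mathbb EW_n^m=\mathbb EZ^m+\kappa_m\,\mathbb E\sum_k\theta_k^m+o(1).$$

Thus $\mathbb E\sum\theta_k^m\to0$. By (3.6), $m$ is odd. By Lemma 2.8(i), $X$ is balanced.

Now (3.5) shows that the moments of $W_n^*$ also converge to those of $Z$. If $\varepsilon_1Y_1$ were not normal, the same argument would give it a nonzero cumulant of odd order, which symmetry forbids. So $Y^2$ has the $\chi^2_1$ law, and (c) holds. □

PROOF OF COROLLARY 1.5. By a diagonal argument, a sequence $(q_n)$ exists if and only if

$$\lim_{p\to\infty}\limsup_{n\to\infty}\,\sup_t\big|\mathbb P(nL_{n,p}^2-\alpha_p\le t)-\Lambda(t)\big|=0. \tag{3.7}$$

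We also use the normal tail estimate

$$\tbinom p2\mathbb P(Z^2>\alpha_p+t)\to e^{-t/2}/\sqrt{8\pi}. \tag{3.8}$$

By monotonicity, $H_X(x^2)\sim H_X(x)$ is equivalent to (1.2) with $\beta=0$. If it holds, then for fixed $p$ the $\sqrt n\hat\rho^{(n)}_{i,j}$ converge to independent standard normal variables. This follows from the multivariate central limit theorem if the variance is finite, and from Lemma 2.2 and the proof of Theorem 1.3 otherwise. So (3.8) gives (3.7).

Conversely, assume (3.7) and $\mathbb EX^2=\infty$. Let $T$, with law $\mathbb E\mu$, be a subsequential limit of $T_n$ as in Lemma 2.4. Following [12], consider $\lfloor p/2\rfloor$ disjoint pairs of columns. Their correlations are independent, so (3.7) gives $\mathbb P(T^2>\alpha_p)=O(1/p)$. Hence $\mathbb Ee^{T^2/5}<\infty$.

An infinitely divisible law with nonzero Lévy measure does not integrate $e^{y^2/5}$ [17, Theorem 26.1]. So $\mu=N(0,w)$ with a random $w\in[0,1]$. The union bound, (3.8) and dominated convergence now give

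$$1-\Lambda(t)\le\lim_{p\to\infty}\tbinom p2\mathbb P(T^2\ge\alpha_p+t)=\mathbb P(w=1)\,e^{-t/2}/\sqrt{8\pi}.$$

Letting $t\to\infty$ yields $w=1$ a.s. Thus $T_n\Rightarrow N(0,1)$, and Theorem 1.3 applies. □

**REMARK 3.1.** The exceptional set in Theorem 1.1 is needed. Let $X$ and $Y$ each take the value $x_i$ with probability $u_i=(6n_i)^{-1/2}$, $i\ge1$, and the value $0$ otherwise. Choose $n_i$ and $x_i>0$ increasing so fast that $\sum u_i<1$, $n_i\sum_{l>i}u_l\to0$ and $x_{i-1}^2=o(u_ix_i^2)$.

At $n=n_i$, replacing the observations by the indicators of the value $x_i$ changes $a$ and $b$ by $o_{\mathbb P}(1)$ in norm. By Lemma 2.1(i), it changes $T_n$ by $o_{\mathbb P}(1)$. The number of $k$ with $X_k=Y_k=x_i$ converges in law to a Poisson variable $N$ of mean $1/6$, so $T_{n_i}\Rightarrow\sqrt6\,(N-1/6)$. Consequently $\mathbb P(|T_{n_i}|>1.96)\to1-e^{-1/6}>0.15$.

The hypothesis on the variances is needed too. If $X>0$ has a slowly varying tail, then $\max_k\theta_k\to1$ in probability by Darling's theorem [4]. By (3.4), $T_n\Rightarrow Y$ for every $Y$ with mean $0$ and variance $1$.

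## References

[1] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge Univ. Press.

[2] Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* **10**.

[3] Chistyakov, G. P. and Götze, F. (2004). Limit distributions of Studentized means. *Ann. Probab.* **32**.

[4] Darling, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* **73**.

[5] Davis, R. and Resnick, S. (1985). More limit theory for the sample correlation function of moving averages. *Stochastic Process. Appl.* **20**.

[6] Davis, R. and Resnick, S. (1986). Limit theory for the sample covariance and correlation functions of moving averages. *Ann. Statist.* **14**.

[7] Fuchs, A., Joffe, A. and Teugels, J. (2001). Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. *Theory Probab. Appl.* **46**.

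[8] Giné, E., Götze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25**.

[9] Hájek, J. (1961). Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.* **32**.

[10] Jiang, T. (2004). The asymptotic distributions of the largest entries of sample correlation matrices. *Ann. Appl. Probab.* **14**.

[11] Li, D., Liu, W.-D. and Rosalsky, A. (2010). Necessary and sufficient conditions for the asymptotic distribution of the largest entry of a sample correlation matrix. *Probab. Theory Related Fields* **148**.

[12] Li, D., Qi, Y. and Rosalsky, A. (2010). On Jiang's asymptotic distribution of the largest entry of a sample correlation matrix. arXiv:1011.3164.

[13] Liu, W.-D., Lin, Z. and Shao, Q.-M. (2008). The asymptotic distribution and Berry–Esseen bound of a new test for independence in high dimension with an application to stochastic optimization. *Ann. Appl. Probab.* **18**.

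[14] Logan, B. F., Mallows, C. L., Rice, S. O. and Shepp, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1**.

[15] Maller, R. A. (1981). A theorem on products of random variables, with application to regression. *Austral. J. Statist.* **23**.

[16] Mason, D. M. and Zinn, J. (2005). When does a randomly weighted self-normalized sum converge in distribution? *Electron. Commun. Probab.* **10**.

[17] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

[18] Shao, Q.-M. and Zhou, W.-X. (2014). Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. *Ann. Probab.* **42**.

[19] Zhou, W. (2007). Asymptotic distribution of the largest off-diagonal entry of correlation matrices. *Trans. Amer. Math. Soc.* **359**.
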